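# A HOMOTOPY CONSTRAINT QUALIFICATION FOR NONDIFFERENTIABLE OPTIMIZATION AND BILEVEL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems in $R^n$ whose binding constraints are continuous and have a first order expansion at the solution, linear for equalities and sublinear for inequalities. This covers continuous constraints that are merely differentiable at the solution, and Lipschitz inequality constraints that are Michel–Penot regular. The objective may be differentiable or Lipschitz. We find the weakest constraint qualification that uses only the Michel–Penot subdifferentials of the constraints and an outer bound for the limiting directions of the vector of constraint violations. Apart from the closedness of a cone and one trivial case, it requires that an explicit map from a sphere be noncontractible. It follows from quasinormality and, for $C^1$ constraints, from a local error bound. It can hold for polynomial constraints when both fail. Every homotopy class of maps from a sphere to a finite polyhedron can be encoded in such a condition. Hence no algorithm decides whether prescribed gradients, together with a list of the sets of constraints that may be violated simultaneously, guarantee the KKT condition, even for polynomial programs in three variables. An application to bilevel optimization is given.

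**Key words.** necessary optimality conditions, constraint qualifications, Michel–Penot subdifferentials, quasinormality, error bounds, homotopy, bilevel optimization problems

**AMS subject classifications.** 90C30, 90C46, 49J52, 55Q05, 91A65

## 1. Introduction.

This paper concerns the constraint qualifications (CQs) that yield the KKT condition at a local solution $\bar x\in R^n$ of

$$\text{(P)}\qquad \begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)\le 0,\quad i=1,\dots,I,\\ & h_j(x)=0,\quad j=1,\dots,J.\end{array}$$

The functions need only be defined near $\bar x$. An inequality that is slack and continuous at $\bar x$ plays no role, so we take all inequalities to be binding. We put $m=I+J$ and $c=(g_1,\dots,g_I,h_1,\dots,h_J)$, and we denote the feasible set by $\Omega$.

Halkin [7] showed that the multiplier rule does not need continuous derivatives. Ye [18] carried nine classical CQs over to problems in which each function is either differentiable at $\bar x$ or Lipschitz near $\bar x$, using the Michel–Penot (M-P) subdifferential. The weakest of the nine is the Abadie CQ. Like the necessary and sufficient condition of Gould and Tolle [5], it is stated in terms of the tangent cone of $\Omega$, which is usually unknown.

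The CQs that are checked in practice use other information. Some use only the derivatives at $\bar x$, and minimal conditions of that kind were found by Hurwicz and Richter [10]. Degenerate problems, including bilevel problems, call for conditions that also look at nearby points. Examples are:

- quasinormality, due to Hestenes [9] and developed in [4, 19, 3, 13];
- the constant rank condition (CRCQ) [11], the constant positive linear dependence condition (CPLD) [2], and constant rank of the subspace component (CRSC) [1];
- the local error bound property, which the conditions in the previous item imply for $C^1$ data [1, 6].

All of these restrict the proportions in which the constraints can be violated (Proposition 3.2). To make this precise, define the *residual*
$$R(x):=(\max\{g_1(x),0\},\dots,\max\{g_I(x),0\},h_1(x),\dots,h_J(x)),$$
which lies in $Z:=R^I_+\times R^J$, and the compact set of *limiting residual directions*
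$$\Sigma:=\Big\{\lim_{l\to\infty}\frac{R(x_l)}{|R(x_l)|}\ :\ x_l\to\bar x,\ x_l\notin\Omega\Big\}.$$
Our purpose is to determine exactly which restrictions on $\Sigma$ guarantee the KKT condition.

The answer is topological. Suppose for the moment that the constraints are differentiable at $\bar x$. Let $C$ be the convex cone generated by the vectors $Dg_i(\bar x)$ and $\pm Dh_j(\bar x)$. Let $N$ be the largest subspace in $C$, and let $D$ index the constraints whose gradients lie in $N$. Every unit vector of $N$ violates some linearized constraint in $D$. Normalizing these violations gives a map $\gamma$ from the unit sphere of $N$ to $\Sigma_D$, where for $Y\subseteq R^m$ we write
$$Y_D:=\{z\in Y: z_k=0\ \ \forall k\notin D\}.$$
Section 2 defines the same objects for nondifferentiable constraints.

**THEOREM 1.1** (the weakest CQ based on residual directions). *Let the constraints of* (P) *be admissible at $\bar x$ as in Definition* 2.2, *and let $Y\supseteq\Sigma$ be a compact set of unit vectors in $Z$. Call an admissible system of $I$ inequalities and $J$ equalities* subordinate *if its M-P subdifferentials at $\bar x$ are those of* (P) *and its limiting residual directions lie in $Y$. The following are equivalent.*

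(a) *The cone $C$ is closed, and either $C=R^n$ or $\gamma$ is not asymptotically contractible in $Y_D$ (Definition* 2.4*).*

(b) *Every subordinate system satisfies the Abadie CQ at $\bar x$.*

(c) *For every subordinate system, the KKT condition holds at $\bar x$ for every objective that has a constrained local minimum there and is Fréchet differentiable at $\bar x$ or Lipschitz near $\bar x$.*

*If* (a) *fails, then* (c) *fails for a convex objective and Lipschitz constraints. Each of these constraints whose subdifferential at $\bar x$ is a singleton can be taken differentiable at every point near $\bar x$.*

When $Y_D$ is semialgebraic, asymptotically contractible just means null-homotopic. We call condition (a) with $Y=\Sigma$ the *homotopy CQ*. The next diagram shows its position among the known CQs. The abbreviations in the first two rows are those of [18], and the noncovering CQ is an elementary sufficient condition introduced in Definition 3.2.

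$$\begin{array}{ll}
\text{LICQ or Slater}\Rightarrow\text{MFCQ}\Rightarrow\text{quasinormality} & \text{(admissible data)}\\
\text{WRC or weak Slater}\Rightarrow\text{AHU}\Rightarrow\text{quasinormality} & \text{(admissible, differentiable at }\bar x)\\
\text{CRCQ or CPLD}\Rightarrow\text{CRSC}\Rightarrow\text{error bound}\Rightarrow\text{noncovering} & (C^1\text{ data})\\
\text{quasinormality}\Rightarrow\text{noncovering}\Rightarrow\text{homotopy}\Rightarrow\text{Abadie} & \text{(admissible data)}
\end{array}$$

Example 5.1 is a polynomial problem that satisfies the noncovering CQ, has no error bound, and is not quasinormal.

One might hope that the topology disappears for smooth data and simple restrictions. It does not. A *sign condition* in $R^n$ consists of rational vectors $a_1,\dots,a_m$ and a family $\mathcal V$ of subsets of $\{1,\dots,m\}$ that is closed under taking subsets. A system of continuous binding inequalities satisfies it if each $g_i$ has Fréchet derivative $a_i$ at $\bar x$ and
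$$\{i:g_i(x)>0\}\in\mathcal V\quad\text{for all }x\text{ near }\bar x.$$
Quasinormality is the case in which $\mathcal V$ consists of the index sets with positively linearly independent gradients.

**THEOREM 1.2** (universality and undecidability). *Let $r\ge1$, and let $\phi$ be a continuous map from the sphere $S^{r-1}$ to a finite polyhedron. There is a sign condition in $R^{r+1}$ with the following properties.*

(i) *If $\phi$ is not null-homotopic, then every system satisfying the sign condition satisfies the homotopy CQ.*

(ii) *If $\phi$ is null-homotopic, then some polynomial system satisfies the sign condition, while the KKT condition fails at $\bar x$ for a linear objective minimized there.*

*Moreover, no algorithm decides whether a given sign condition in $R^3$ guarantees the KKT condition. This is so for polynomial programs and for the programs of Theorem* 1.1.

The use of Brouwer's theorem in place of continuous differentiability comes from [7]. The use of normalized residuals as multipliers comes from the penalty proofs in [9, 4]. The implication from (a) to (b) is short once the condition has been found. The main work lies in the converse and in the polynomial construction for Theorem 1.2.

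Our setting is narrower than that of [18] in three respects. The space is finite-dimensional, the constraints are continuous and M-P regular, and differentiability is in the Fréchet sense. Also, (c) need not imply (a) if only $C^1$ systems are admitted. Example 3.1 gives a restriction on $\Sigma$ that is a CQ for $C^1$ data but not for differentiable Lipschitz data.

Section 2 contains the preliminaries. Section 3 proves Theorem 1.1, its counterpart for the Kuhn–Tucker CQ, and the remaining implications in the diagram. Section 4 proves Theorem 1.2, and section 5 treats bilevel problems. In sections 2–4 we take $\bar x=0$. We write $|\cdot|$ for the Euclidean norm, $d(x,Y)$ for the distance to a set (with $d(x,\emptyset)=\infty$), and ri for the relative interior. We put $\nu(z):=z/|z|$. The projection of $z\in R^m$ onto $Z$ is denoted by $z^+$, so that $R=c^+$.

## 2. Preliminaries and preliminary results.

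**DEFINITION 2.1** (M-P subdifferential [15]). *For a function $f$ defined near $0$, put*
$$f^\diamond(0;v):=\sup_{w}\limsup_{t\downarrow0}\frac{f(t(v+w))-f(tw)}{t},\qquad \partial^\diamond f(0):=\{\xi:\langle\xi,v\rangle\le f^\diamond(0;v)\ \forall v\}.$$
*The function is M-P regular at $0$ if its directional derivative exists and equals $f^\diamond(0;\cdot)$.*

**DEFINITION 2.2** (admissible constraints). *The constraints are admissible at $0$ if $c$ is continuous near $0$ and*
$$c(x)=\Phi(x)+o(|x|),\tag{1}$$
*where $\Phi_k$ is finite and sublinear for $k\le I$ and linear for $k>I$.*

A binding constraint has this form if it is continuous near $0$ and Fréchet differentiable at $0$. So does a binding Lipschitz inequality constraint that is M-P regular at $0$. Conversely, (1) gives
$$c_k^\diamond(0;v)=\sup_w\,[\Phi_k(v+w)-\Phi_k(w)]=\Phi_k(v).$$
Thus $c_k$ is M-P regular, and $\Phi_k$ is the support function of the compact convex set $A_k:=\partial^\diamond c_k(0)$.

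From now on the constraints are admissible. Put
$$A(z):=\sum_{k=1}^m z_kA_k,\qquad A(Y):=\bigcup_{z\in Y}A(z),\qquad C:=A(Z),\qquad L:=\{v:\Phi(v)^+=0\}.$$
The set $C$ is a convex cone, and its polar is the linearized cone $L$. The *KKT condition* is the inclusion $0\in\partial^\diamond f(0)+C$. Applying (1) along a ray gives
$$\nu(\Phi(x)^+)\in\Sigma\qquad\forall x\notin L.\tag{2}$$

**DEFINITION 2.3** (Abadie and Kuhn–Tucker CQs [18]). *Let*
$$T_\Omega:=\{v:\liminf_{t\downarrow0}d(tv,\Omega)/t=0\},\qquad T^a_\Omega:=\{v:\lim_{t\downarrow0}d(tv,\Omega)/t=0\}.$$
*The Abadie CQ holds if $C$ is closed and $L\subseteq T_\Omega$. The Kuhn–Tucker CQ holds if $C$ is closed and $L\subseteq T^a_\Omega$.*

Both $T_\Omega$ and $T^a_\Omega$ are closed cones. The next result is contained in [18, Theorem 3.1].

**PROPOSITION 2.1.** *Let $0$ be a local solution of* (P), *and let $f$ be Fréchet differentiable at $0$ or Lipschitz near $0$. If the Abadie CQ holds, then so does the KKT condition.*

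*Proof.* Let $v\in T_\Omega$, and take $t_l\downarrow0$ and $v_l\to v$ with $t_lv_l\in\Omega$. Under either assumption on $f$,
$$0\le\limsup_l\,(f(t_lv_l)-f(0))/t_l\le f^\diamond(0;v).$$
If $0$ were outside the closed convex set $\partial^\diamond f(0)+C$, separation would give $v\in L$ with $f^\diamond(0;v)<0$. ∎

Now suppose that $C$ is closed, and define
$$N:=C\cap(-C),\qquad r:=\dim N,\qquad D:=\{k:A_k\cap N\ne\emptyset\}.$$
All equality constraints belong to $D$. Let $B$ and $S$ be the closed unit ball and the unit sphere of $N$. If $r=0$, then $B$ is a point and $S$ is empty. Let $\Phi^0_k$ be the support function of $A_k\cap N$ for $k\in D$, and let $\Phi_k^0=0$ otherwise. The map in Theorem 1.1 is
$$\gamma(u):=\nu(\Phi^0(u)^+),\qquad u\in S.$$
It depends only on the sets $A_k$.

**LEMMA 2.1.** *Let $C$ be closed and $v\in\operatorname{ri}L$. Then $L$ spans $N^\perp$ and $\gamma$ is well defined. For all small $\delta>0$ the following hold.*

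(i) *If $w\in N^\perp$, $u\in N$, and $|w|,|u|\le\delta$, then $\Phi_k(v+w)=0$ for $k\in D$ and $\Phi_k(v+w+u)<0$ for $k\notin D$. If also $u\neq0$, then*
$$\Gamma(w,u):=\nu(\Phi(v+w+u)^+)$$
*is defined and belongs to $\Sigma_D$.*

(ii) *The maps $\gamma$ and $\gamma_\delta(u):=\Gamma(0,\delta u)$ are homotopic as maps from $S$ to $\Sigma_D$.*

*Proof.* Since $C$ is closed, it is the polar of $L$. Hence $L^\perp=N$.

An element of $C$ is nonpositive on $L$. It therefore vanishes at the relative interior point $v$ if and only if it vanishes on $L$. Thus
$$\{a\in A_k:\langle a,v\rangle=0\}=A_k\cap N.\tag{3}$$
It follows that $\Phi_k(v)<0$ for $k\notin D$. Also $\Phi_k=0$ on $L$ for $k\in D$. For small $\delta$ we have $v+w\in L$, whereas $v+w+u\notin L$ if $u\ne0$. Together with (2) and continuity, this proves (i).

Let $u\in S$. Since $u\in C$, we can write $u=\sum z_ka_k$ with $z\in Z$ and $a_k\in A_k$. In the equation $0=\langle u,v\rangle=\sum z_k\langle a_k,v\rangle$ every term is nonpositive. By (3), $a_k\in A_k\cap N$ whenever $z_k\ne0$. Consequently
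$$1=\sum z_k\langle a_k,u\rangle\le\langle z,\Phi^0(u)^+\rangle,$$
so $\gamma(u)$ is defined.

The directional derivative of a support function at $v$ is the support function of the face exposed by $v$. By (3), for $k\in D$ we get $\Phi_k(v+\tau u)/\tau\to\Phi_k^0(u)$ as $\tau\downarrow0$. The convergence is uniform on $S$ because $\Phi_k$ is Lipschitz. So $\gamma_\tau\to\gamma$ uniformly. As $\Sigma_D$ is closed, the maps $\gamma_\tau$, $0\le\tau\le\delta$, with $\gamma_0:=\gamma$, form the homotopy in (ii). ∎

The set $\Sigma$ need not be locally connected, so we use the form of null-homotopy that is customary in strong shape theory [14]. No result of that theory is needed.

**DEFINITION 2.4** (asymptotic contractibility). *Let $Y\subseteq R^m$ be compact. A continuous map $\alpha:S\to Y$ is asymptotically contractible in $Y$ if there is a continuous map $H:B\times(0,1]\to R^m$ such that*
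$$H(u,s)=\alpha(u)\quad\forall u\in S,\ s\in(0,1],\qquad \lim_{s\downarrow0}\max_{u\in B}d(H(u,s),Y)=0.$$

**LEMMA 2.2.** (i) *In Definition* 2.4 *the condition on $S$ may be replaced by the uniform convergence of $H(\cdot,s)$ to $\alpha$ on $S$ as $s\downarrow 0$.*

(ii) *Asymptotic contractibility depends only on the homotopy class of $\alpha$ in $Y$.*

(iii) *If $\alpha$ is asymptotically contractible in $Y$, then it extends continuously to a map $B\to O$ for every open set $O\supseteq Y$.*

(iv) *If $Y$ is a retract of one of its neighborhoods, then $\alpha$ is asymptotically contractible in $Y$ if and only if it extends continuously to a map $B\to Y$.*

*Proof.* For (i) and (ii), use $H(2u,s)$ on $|u|\le1/2$. Fill the collar $1/2\le|u|\le1$ with the segments from $H(e,s)$ to $\alpha(e)$, $e\in S$, in case (i), and with the given homotopy in case (ii). For (iii), take $H(\cdot,s)$ with $s$ small. For (iv), compose this map with the retraction. Conversely, an extension into $Y$ gives a map $H$ that does not depend on $s$. ∎

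Part (iv) applies to every set homeomorphic to a finite polyhedron [8, Appendix], and hence to every compact semialgebraic set.

## 3. Multiplier rules and constraint qualifications.

**DEFINITION 3.1** (homotopy CQ). *The homotopy CQ holds at $0$ if $C$ is closed and either $C=R^n$ or $\gamma$ is not asymptotically contractible in $\Sigma_D$.*

For $r=0$ the last condition says that $\Sigma_D$ is empty. For $r=1$ and semialgebraic $\Sigma_D$, it says that no path in $\Sigma_D$ joins the two values of $\gamma$.

**THEOREM 3.1** (KKT condition under the homotopy CQ). *For admissible constraints, the homotopy CQ implies the Abadie CQ. Hence it implies the KKT condition at a local solution whenever $f$ is Fréchet differentiable there or Lipschitz near it.*

*Proof.* If $C=R^n$, then $L=\{0\}$ and there is nothing to prove. Otherwise it suffices to show that $\operatorname{ri}L\subseteq T_\Omega$.

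Suppose that $v\in\operatorname{ri}L$ and $v\notin T_\Omega$. There are $\delta>0$ as in Lemma 2.1 and $t_0>0$ such that $t(v+\delta u)\notin\Omega$ for all $u\in B$ and $0<t\le t_0$. By (1) and Lemma 2.1(i), after decreasing $t_0$ the constraints outside $D$ hold at all these points. Put
$$H(u,s):=\nu\big(R(st_0(v+\delta u))\big).$$
This map is continuous. Every cluster point of its values as $s\downarrow0$ lies in $\Sigma_D$, so $\max_u d(H(u,s),\Sigma_D)\to0$. By (1), $H(\cdot,s)\to\gamma_\delta$ uniformly on $S$. Lemmas 2.1(ii) and 2.2 now show that $\gamma$ is asymptotically contractible in $\Sigma_D$, a contradiction. The last assertion follows from Proposition 2.1. ∎

For the converse we remove the feasible points from a thin horn around a part of $L$. The contraction of $\gamma$ prescribes how the constraints are to be violated inside the horn.

**THEOREM 3.2** (necessity). *In the setting of Theorem* 1.1, *suppose that* (a) *fails. Then there are a subordinate Lipschitz system $\tilde c$ and a convex function $f$ such that $0$ is a local minimizer at which the KKT condition fails. If $A_k$ is a singleton, then $\tilde c_k$ is differentiable at $0$ and of class $C^\infty$ on a punctured neighborhood of $0$.*

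*Proof.* By (2), the system $\Phi$ is subordinate. Its feasible set is $L$. If $C$ is not closed, take $\tilde c=\Phi$ and $f=-\langle\xi,\cdot\rangle$ with $\xi\in\operatorname{cl}C\setminus C$. Then $f\ge0$ on $L$ and the KKT condition fails.

So let $C$ be closed and different from $R^n$, and let $\gamma$ be asymptotically contractible in $Y_D$. Choose a unit vector $v\in\operatorname{ri}L$ and $\delta$ as in Lemma 2.1. By Lemma 2.2(ii) there is a map $H$ as in Definition 2.4 for $\gamma_\delta$ and $Y_D$. After a coordinate projection we may assume that $H_k=0$ for $k\notin D$.

Put $t:=\langle v,x\rangle$. For $t>0$ write
$$x=t(v+w+u),\qquad w\in N^\perp\cap v^\perp,\quad u\in N,$$
and put $\rho:=\delta t/4$. Let $U$ be the open set where $0<t<1$, $|w|<\delta$, and $|u|<\delta$.

*Step* 1. *Residual directions in the horn.* With $\lambda:=2|u|/\rho-1$, define on $U$
$$\Psi^0(x):=\begin{cases}H(2u/\rho,\,t), & |u|\le\rho/2,\\[2pt] \Gamma\big(\lambda w,\ ((1-\lambda)\delta+\lambda\rho)\,u/|u|\big), & \rho/2\le|u|\le\rho,\\[2pt] \Gamma(w,u), & |u|\ge\rho.\end{cases}$$
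The formulas agree where they overlap, so $\Psi^0$ is continuous. The last two take values in $Y_D$. Using a partition of unity, choose a $C^\infty$ map $\Psi$ on $U$ with $|\Psi-\Psi^0|\le t$ and $\Psi_k=0$ for $k\notin D$. Put
$$\varepsilon(t):=t+\max_{e\in B}d(H(e,t),Y_D),$$
which tends to $0$ with $t$. For each $x\in U$ there is $z(x)\in Y_D$ such that
$$|\Psi(x)-z(x)|\le\varepsilon(t),\qquad z(x)=\nu(\Phi(x)^+)\ \text{ if }|u|\ge\rho.\tag{4}$$

*Step* 2. *The new constraints.* Let $\theta$ be a $C^\infty$ function equal to $1$ on $[0,1]$, strictly between $0$ and $1$ on $(1,2)$, and equal to $0$ on $[2,\infty)$. For $0<t<1$ put
$$\chi:=\theta(2|w|/\delta)\,\theta(|u|/\rho),\qquad \beta:=\eta(t)\,\theta(4|w|/\delta)\,\theta(|u|/\rho),$$
where $\eta>0$ is chosen below. Put $\chi=\beta=0$ for $t\le0$. Both functions vanish outside $U$. On the half-space $t<1$ define
$$\tilde c_k:=\Phi_k\quad(k\notin D),\qquad \tilde c_k:=(1-\chi)\Phi_k+\beta\Psi_k\quad(k\in D).$$

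To choose $\eta$, take a locally finite smooth partition of unity $(\psi_j)_{j\ge1}$ on $(0,1)$ with compact supports. The map
$$q_j:=\psi_j(t)\,\theta(4|w|/\delta)\,\theta(|u|/\rho)\,\Psi$$
is smooth and has compact support in $U$. Choose $\eta_j>0$ so small that $\eta_jq_j$ and its derivative are bounded by $2^{-j}t^2$, and put $\eta:=\sum\eta_j\psi_j$. Then $\beta\Psi=\sum\eta_jq_j$ is of class $C^1$ and is $O(|x|^2)$.

On the support of $\chi$ we have $|u|\le2\rho$. Since $\Phi_k(v+w)=0$ for $k\in D$, it follows that $\Phi_k(x)=O(t|u|)=O(t^2)$ there. Also $|\nabla\chi|=O(t^{-2})$. Hence for $k\in D$ the function $\chi\Phi_k$ is $O(|x|^2)$, and its local Lipschitz constants on a punctured neighborhood of $0$ are bounded.

Therefore $\tilde c$ is Lipschitz near $0$ and $\tilde c=\Phi+O(|x|^2)$. So $\tilde c$ is admissible and has the subdifferentials $A_k$. The closure of $U$ meets the hyperplane $t=0$ only at the origin, so $\chi$ and $\beta\Psi$ are $C^\infty$ away from $0$. This proves the assertion on differentiability.

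*Step* 3. *The new residual $\tilde R$.* The constraints outside $D$ are negative on $U$. At points where $\beta=0$ we thus have $\tilde R=(1-\chi)\Phi^+$. By (2), this vector is zero or has its direction in $Y$.

Where $\beta>0$ we have $|w|<\delta/2$, so either $\chi=1$ or $|u|>\rho$. Replace $\Psi(x)$ by $z(x)$ in the definition of $\tilde c(x)$. We claim that the resulting residual is $(\mu+\beta)z(x)$, where $\mu:=(1-\chi)|\Phi(x)^+|\ge0$. If $\chi=1$, this holds because $z(x)\in Z$. If $|u|>\rho$, it follows from (4), because $z_k(x)=0$ for each inequality with $\Phi_k(x)\le0$.

Projection onto $Z$ is nonexpansive, so
$$|\tilde R(x)-(\mu+\beta)z(x)|\le\beta\,\varepsilon(t).$$
For small $t$ it follows that $\tilde R(x)\ne0$ and $|\nu(\tilde R(x))-z(x)|\le2\varepsilon(t)$. Thus all limiting residual directions of $\tilde c$ lie in $Y$, and $\tilde c$ is subordinate.

*Step* 4. *The objective.* For small $t$, no point of $U$ with $|w|<\delta/2$ is feasible. Indeed, if $|u|<2\rho$, then $\beta>0$ and Step 3 applies. If $|u|\ge2\rho$, then $\tilde c(x)=\Phi(x)$ and $x\notin L$. Let
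$$f(x):=\frac2\delta\,\big|x-\langle v,x\rangle v\big|-\langle v,x\rangle.$$
If $f(x)<0$, then $t>0$ and $|w+u|<\delta/2$. So $0$ is a local minimizer of $f$ subject to the constraints $\tilde c$.

The function $f$ is sublinear and $f(v)=-1$. Since $v\in L$, every $\xi\in\partial^\diamond f(0)+C$ satisfies $\langle\xi,v\rangle\le-1$. Hence the KKT condition fails. ∎

*Proof of Theorem* 1.1. A subordinate system has the same $C$, $D$, and $\gamma$ as (P), and its limiting residual directions lie in $Y$. Under (a) it therefore satisfies the homotopy CQ, and Theorem 3.1 gives (b). Proposition 2.1 shows that (b) implies (c). The rest is Theorem 3.2. ∎

The same argument gives the exact criterion for the Kuhn–Tucker CQ.

**THEOREM 3.3** (the Kuhn–Tucker CQ). *In the setting of Theorem* 1.1, *let $C$ be closed and different from $R^n$. Every subordinate system satisfies the Kuhn–Tucker CQ if and only if there is an open set $O\supseteq Y_D$ such that $\gamma$ has no continuous extension $B\to O$.*

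*Proof.* Suppose that such a set $O$ exists. Fix a subordinate system, $v\in\operatorname{ri}L$, and a small $\delta>0$. If the disc $t(v+\delta B)$ were infeasible for arbitrarily small $t$, then the normalized residual on such a disc, with the collars of Lemma 2.2, would extend $\gamma$ into $O$. So $d(tv,\Omega)\le\delta t$ for all small $t$. As $\delta$ is arbitrarily small, $v\in T_\Omega^a$. Hence $L\subseteq T^a_\Omega$.

Suppose that no such $O$ exists, and take $v$ and $\delta$ as in Theorem 3.2. For each $j\ge1$, the map $\gamma_\delta$ has an extension $H_j$ to $B$ with values within $1/j$ of $Y_D$. Let $H(\cdot,s)=H_j$ for $s\in[4^{-j},2\cdot4^{-j}]$. Interpolate affinely between these intervals, and keep $H$ constant in $s$ on $[1/2,1]$.

Repeat the construction of Theorem 3.2, with $\eta$ positive exactly on the interiors of the intervals $[4^{-j},2\cdot4^{-j}]$. Step 3 uses $\varepsilon(t)$ only where $\beta>0$, so the new system is subordinate. By Step 4, the distance from $\frac32 4^{-j}v$ to its feasible set is at least a fixed positive multiple of $4^{-j}$ for large $j$. Thus the Kuhn–Tucker CQ fails. ∎

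By Lemma 2.2(iv) and its proof, the criteria of Theorems 1.1 and 3.3 coincide when $Y_D$ is a neighborhood retract.

We next give a sufficient condition that can be checked without topology.

**DEFINITION 3.2** (noncovering CQ). *The noncovering CQ holds at $0$ if $C$ is closed and $A(\Sigma_D)$ does not contain a neighborhood of $0$ in $N$.*

**PROPOSITION 3.1** (noncovering CQ implies homotopy CQ). *For admissible constraints, the noncovering CQ implies the homotopy CQ.*

*Proof.* Suppose that $\gamma$ is asymptotically contractible in $\Sigma_D$, with $H$ as in Definition 2.4. We show that $A(\Sigma_D)$ contains a neighborhood of $0$ in $N$. If $r=0$, then $\Sigma_D\ne\emptyset$ and $0\in A_k$ for $k\in D$, so $0\in A(\Sigma_D)$.

Let $r\ge1$ and $\sigma:=\min_{u\in S}|\Phi^0(u)^+|>0$. For $k\in D$ and $M>0$, let $a_k(u)$ be the projection of $Mu$ onto $A_k\cap N$. This map is continuous, and
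$$\langle a_k(u),u\rangle\ge\langle a,u\rangle-\frac{|a|^2}{2M}\qquad\forall a\in A_k\cap N.$$
For an equality constraint, $a_k(u)$ is simply its gradient. Define $F_s:B\to N$ by
$$F_s(u):=\sum_{k\in D}H_k(u,s)\,a_k(u).$$
Since $\langle\gamma(u),\Phi^0(u)\rangle=|\Phi^0(u)^+|$, a large $M$ gives $\langle F_s(u),u\rangle\ge\sigma/2$ on $S$ for all $s$.

Let $\xi\in N$ with $|\xi|<\sigma/2$. By Brouwer's theorem, $F_s(u_s)=\xi$ for some $u_s\in B$. Along a sequence $s\downarrow0$ we have $u_s\to u$ and $H(u_s,s)\to z\in\Sigma_D$. Hence $\xi=\sum_{k\in D} z_ka_k(u)\in A(\Sigma_D)$. ∎

*Quasinormality* means that there are no nonzero $z\in Z$ with $0\in A(z)$ and sequence $x_l\to0$ such that $z_kc_k(x_l)>0$ for all $l$ whenever $z_k\neq0$. A *local error bound* is an estimate $d(x,\Omega)\le\kappa|R(x)|$ for all $x$ near $0$.

**PROPOSITION 3.2** (known CQs imply noncovering CQ). *Each of the following conditions implies that $0\notin A(\Sigma)$:*

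(i) *the constraints are admissible and quasinormal;*

(ii) *the constraints are $C^1$ and have a local error bound.*

*For admissible constraints, $0\notin A(\Sigma)$ implies the noncovering CQ.*

*Proof.* (i) If $z=\lim\nu(R(x_l))$, then $z_kc_k(x_l)>0$ for large $l$ whenever $z_k\ne0$. So $0\notin A(z)$.

(ii) This is a slope estimate of a familiar kind; see, e.g., [12]. Let $x\notin\Omega$ be near $0$, let $x'$ be a nearest feasible point, and put $z=\nu(R(x))$. Since $\langle z,c(x')\rangle\le0$,
$$|R(x)|=\langle z,c(x)\rangle\le\langle z,c(x)-c(x')\rangle\le\big(|Dc(0)^Tz|+o(1)\big)\,\kappa|R(x)|.$$
Thus $|Dc(0)^Tz|\ge1/\kappa$ for all $z\in\Sigma$.

For the last assertion we only need to prove that $C$ is closed. The convex function $\psi:=\frac12|\Phi^+|^2$ satisfies $\partial\psi(x)\subseteq A(\Phi(x)^+)$. If $z\in Z$ and $\xi\in A(z)$, then
$$\langle\xi,x\rangle\le\langle z,\Phi(x)^+\rangle\le\tfrac12|z|^2+\psi(x).$$
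So $C$ lies in the domain of the conjugate $\psi^*$. The range of $\partial\psi$ is dense in that domain [16, Theorem 23.4 and Corollary 23.5.1].

Hence every $\xi\in\operatorname{cl}C$ is a limit of vectors $\xi_l\in A(z_l)$ with $z_l=\Phi(x_l)^+$. By (2) and the compactness of $A(\Sigma)$, there is $\sigma>0$ with $|\xi_l|\ge\sigma|z_l|$. So $(z_l)$ is bounded and $\xi\in C$. ∎

These CQs therefore keep $A(\Sigma)$ away from the origin, whereas the noncovering CQ allows the origin to be a boundary point.

The Mangasarian–Fromovitz CQ (MFCQ) excludes every nonzero $z\in Z$ with $0\in A(z)$ [18, Lemma 3.2], so it implies quasinormality. For constraints differentiable at $0$, so does the Arrow–Hurwicz–Uzawa CQ (AHU) of [18, Definition 3.10]. Indeed, under AHU such a $z$ is supported on pseudoconcave inequalities and pseudoaffine equalities. For these, $z_kc_k(x)>0$ implies $z_k\langle Dc_k(0),x\rangle>0$, and summing contradicts $0\in A(z)$. The other implications in the first two rows of the diagram are in [18].

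The next proposition gives two tests that use only the gradients at $0$ and the signs of the constraints nearby.

**PROPOSITION 3.3** (sign tests). *Let the constraints be continuous near $0$ and Fréchet differentiable at $0$. Let $\mathcal G(x)$ be the family of vectors $\operatorname{sign}(c_k(x))\,Dc_k(0)$, indexed by the constraints $k\in D$ that are violated at $x$. Each of the following implies the noncovering CQ.*

(i) *For all $x$ near $0$, the family $\mathcal G(x)$ has at most $r$ members.*

(ii) *There is $\xi\in N$ such that, for all $x$ near $0$, the family $\mathcal G(x)$ is positively linearly independent whenever the convex cone it generates contains $\xi$.*

*Proof.* The cone $C$ is finitely generated and hence closed.

Under (i), each $z\in\Sigma_D$ has at most $r$ nonzero entries. So $A(\Sigma_D)$ is empty if $r=0$. Otherwise it lies in finitely many linear images of $(r-1)$-spheres, and it has measure zero in $N$.

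Under (ii), suppose that $\varepsilon_l\xi\in A(z^l)$ with $z^l\in\Sigma_D$ and $\varepsilon_l\downarrow0$. We may assume that all $z^l$ have the same signs and that $z^l\to z$. There are points $x$ arbitrarily near $0$ at which $\mathcal G(x)$ contains $\operatorname{sign}(z^1_k)Dc_k(0)$ for every $k$ with $z_k^1\ne0$. The cone generated by $\mathcal G(x)$ then contains $\xi$. But $0\in A(z)$ shows that $\mathcal G(x)$ is positively linearly dependent, a contradiction. ∎

The following example shows that a CQ for smooth problems need not remain a CQ for differentiable ones.

*Example* 3.1. Consider three inequalities on $R^2$ with gradients $(1,0)$, $(-1,0)$, and $(0,0)$ at the origin. Let $Y$ consist of the unit vectors in $R^3_+$ that lie in
$$\{z_2=0\}\ \cup\ \{z_1=z_2\}\ \cup\ \{z_3=0,\ z_1\le z_2\}.$$
This is a simple arc that runs from $e_1$ through $e_3$ and $\nu(e_1+e_2)$ to $e_2$. Here $r=1$, and the two values of $\gamma$ are $e_1$ and $e_2$. They are joined in $Y$. Applying Theorem 3.2 to the linear system, we obtain a differentiable Lipschitz system with $\Sigma\subseteq Y$ for which the KKT condition fails at a local minimizer.

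Now let $c$ be a $C^1$ system with these gradients and $\Sigma\subseteq Y$. We claim that $z:=(1,1,1)/\sqrt3$ is not in $\Sigma$. Otherwise $c(x_l)=\tau_l(z+o(1))$ for some $x_l\to0$ and $\tau_l\downarrow0$. Continuous differentiability gives
$$c\big(x_l+\tfrac12\tau_l(1,0)\big)=\tau_l\big(z+\tfrac12(1,-1,0)+o(1)\big).$$
This yields a limiting residual direction outside $Y$, which proves the claim.

Since $z$ is an interior point of the arc, $\Sigma$ splits into two disjoint compact sets containing $e_1$ and $e_2$, respectively. By Lemma 2.2(iii) the homotopy CQ holds. So for these gradients, the inclusion $\Sigma\subseteq Y$ is a CQ for $C^1$ data.

*Remark* 3.1. An individual system can satisfy the Abadie CQ without the homotopy CQ. The constraint $x_1^6-x_2^2\le0$ is an example. By Theorem 1.1, the Abadie CQ cannot in such a case be deduced from the subdifferentials and an outer bound for $\Sigma$.

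## 4. Sign conditions and undecidability.

This section proves Theorem 1.2. We identify a simplicial complex with the family of vertex sets of its simplices, including the empty set, and write $|\mathcal K|$ for the polyhedron of $\mathcal K$.

Write the points of $R^{r+1}$ as $(u,t)$ with $u\in R^r$. Put
$$\ell_i(u):=u_i\quad(1\le i\le r),\qquad \ell_0:=-\sum_{i=1}^r\ell_i,$$and let $\Delta$ be the simplex $\{u:\ell_i(u)\le1,\ 0\le i\le r\}$.

By simplicial approximation and a simplicial mapping cylinder [8, section 2.C], there is a finite complex $\mathcal M$ with the following properties. It has a subcomplex $\mathcal K$ that is a subdivision of $\partial\Delta$. The inclusion $|\mathcal K|\to|\mathcal M|$ is null-homotopic if and only if $\phi$ is.

We define the sign condition as follows. There is one constraint for each $i\in\{0,\dots,r\}$, with gradient $(\nabla\ell_i,0)$. There is one further constraint for each vertex of $\mathcal M$, with gradient $0$. Let $\mathcal P$ consist of the sets $\tau\cup\kappa$ such that
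$$\tau\subsetneq\{0,\dots,r\},\qquad\kappa\in\mathcal K,\qquad\ell_i(k)=1\ \text{ for all }i\in\tau,\ k\in\kappa.$$
Put $\mathcal V:=\mathcal M\cup\mathcal P$. This family is closed under taking subsets, and $\mathcal M\cap\mathcal P=\mathcal K$. The linear system with the given gradients satisfies the sign condition.

**LEMMA 4.1.** *If $\phi$ is not null-homotopic, then every system satisfying this sign condition satisfies the homotopy CQ.*

*Proof.* Here $C=N=R^r\times\{0\}$, every constraint is in $D$, and
$$\gamma(u)=\nu\big(\max\{\ell_0(u),0\},\dots,\max\{\ell_r(u),0\},0,\dots,0\big).$$
The set $\Sigma$ lies in the set $Y$ of nonnegative unit vectors whose support belongs to $\mathcal V$. The map $z\mapsto z/\sum z_k$ identifies $Y$ with $|\mathcal V|$. By Lemma 2.2(iv), it suffices to show that $\gamma$ is not null-homotopic in $|\mathcal V|$.

Let $p_i\in R^r$ be the point with $\ell_i(p_i)=1$ and $\ell_j(p_i)=-1/r$ for $j\ne i$. Define $\Lambda:|\mathcal P|\to R^r$ to be affine on each simplex, to fix the vertices of $\mathcal K$, and to send $i$ to $p_i$.

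Consider a simplex $\tau\cup\kappa$ of $\mathcal P$ with $\tau\ne\emptyset$. The linear form $\sum_{i\in\tau}\ell_i$ takes the value $\#\tau$ on $\kappa$, and the value $1-(\#\tau-1)/r>0$ at each $p_j$ with $j\in\tau$. If $\tau=\emptyset$, the simplex is mapped into $\partial\Delta$. So $\Lambda$ omits $0$.

Compose $\Lambda$ with the radial projection onto $\partial\Delta=|\mathcal K|$, and use the identity on $|\mathcal M|$. This defines a continuous retraction $\pi:|\mathcal V|\to|\mathcal M|$. The point $\pi(\gamma(u))$ is the radial projection of
$$q(u):=\sum_i\max\{\ell_i(u),0\}\,p_i.$$
Since $\sum_j\ell_j=0$,
$$\sum_j\ell_j(q(u))\,\ell_j(u)=\Big(1+\frac1r\Big)\sum_i\max\{\ell_i(u),0\}^2>0\qquad\forall u\in S.$$
Hence the segment from $q(u)$ to $u$ avoids $0$. So $\pi\circ\gamma$ is homotopic to the radial homeomorphism $S\to|\mathcal K|$ followed by the inclusion into $|\mathcal M|$. That map is not null-homotopic, and therefore neither is $\gamma$. ∎

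**LEMMA 4.2.** *If $\phi$ is null-homotopic, then the sign condition is satisfied by a polynomial system whose feasible set is $\{0\}$.*

*Proof.* Extend the inclusion of $\partial\Delta$ to a continuous map $F:\Delta\to|\mathcal M|$. Let $F_k$ be its barycentric coordinates, and let $b$ be the number of vertices of $\mathcal M$. Put
$$E_k:=\{u\in\Delta:F_k(u)\ge1/b\}\quad(k\text{ a vertex of }\mathcal M),\qquad E_i:=\{u\in R^r:\ell_i(u)\ge1\}\quad(0\le i\le r).$$
The sets $E_k$ are compact and cover $\Delta$.

We claim that the indices of the sets containing any given point $u$ form a member of $\mathcal V$. The indices $i$ form a proper subset $\tau$ of $\{0,\dots,r\}$, because $\sum\ell_i=0$. The indices $k$ form a simplex $\kappa$ of $\mathcal M$. This proves the claim if $\tau$ or $\kappa$ is empty.

If both are nonempty, then $u\in\partial\Delta$ and $\ell_i(u)=1$ for $i\in\tau$. Since $F(u)=u$, the set $\kappa$ is a face of the smallest simplex of $\mathcal K$ containing $u$. For $i\in\tau$ the form $\ell_i$ is at most $1$ on that simplex and equals $1$ at its relative interior point $u$. So $\ell_i=1$ on $\kappa$, and $\tau\cup\kappa\in\mathcal P$.

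By compactness, the claim remains true when each $E_k$ is replaced by a sufficiently small bounded open neighborhood $O_k$.

We next choose polynomials $P_k$ with $P_k>0$ on $E_k$ and $P_k<0$ on $R^r\setminus O_k$. Let $O_k$ lie in the ball $|u|\le M/2$. The Weierstrass theorem gives a polynomial $Q_k$ that is at least $1$ on $E_k$ and at most $-1$ on $\{|u|\le2M\}\setminus O_k$. Then
$$P_k(u):=Q_k(u)-(|u|^2/M^2)^p$$
has the required signs when the integer $p$ is large.

Let $s$ be an integer bounding the degrees of all $P_k$, and define
$$g_i(u,t):=\ell_i(u)-t^2,\qquad g_k(u,t):=t^{2s+2}P_k(u/t^2).$$
Each $g_k$ is a polynomial divisible by $t^2$. So all constraints vanish at the origin and have the prescribed gradients.

If $t\ne0$, the set of violated constraints is
$$\{i:\ell_i(u/t^2)>1\}\cup\{k:P_k(u/t^2)>0\}.$$
It belongs to $\mathcal V$ by the claim, and it is nonempty because the sets $E_k$ cover $\Delta$. If $t=0$, the set of violated constraints is $\{i:\ell_i(u)>0\}$. This is a proper subset of $\{0,\dots,r\}$, and it is nonempty unless $u=0$. ∎

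*Proof of Theorem* 1.2. Part (i) is Lemma 4.1. For (ii), take the system of Lemma 4.2 and $f(u,t)=t$. The origin is the only feasible point. All constraint gradients lie in $R^r\times\{0\}$, so the KKT condition fails.

For the last assertion let $r=2$. By the Novikov–Boone theorem [17, Chapter 12], there is a finitely presented group $G$ for which no algorithm decides whether a word represents the identity. Fix a finite simplicial complex with fundamental group $G$, and based edge loops representing the generators.

From a word we can compute the corresponding edge loop and a triangulation $\mathcal M$ of its mapping cylinder. The free end of the cylinder is a cycle $\mathcal K$. Choosing three of its vertices as corners identifies it with a subdivision of $\partial\Delta$, and $\mathcal V$ is then computable. The loop is null-homotopic exactly when the word represents the identity.

By (i), (ii), and Theorem 3.1, the resulting sign condition guarantees the KKT condition if and only if the word does not represent the identity. This equivalence holds for both classes of programs in the statement. An algorithm for either class would therefore solve the word problem of $G$. ∎

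*Remark* 4.1. The words that represent the identity can be listed by an algorithm. Hence the sign conditions in $R^3$ that are CQs cannot even be listed by an algorithm. Every effective catalogue of valid sign conditions omits some.

## 5. Bilevel optimization.

We now consider the finite-dimensional bilevel problem
$$\text{(BP)}\qquad\min\ F(x,y)\quad\text{s.t.}\quad y\in\mathcal S(x),\quad G(x,y)\le0,\quad H(x,y)=0.$$
Here $G$ and $H$ are vector valued, and $\mathcal S(x)$ and $V(x)$ denote the solution set and the optimal value of
$$(P_x)\qquad\min_y\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad h(x,y)=0.$$

The value function approach [20, 18] replaces $y\in\mathcal S(x)$ by the lower level constraints and the inequality $f-V\le0$. The usual nondegeneracy conditions fail for this reformulation. One commonly assumes instead *partial calmness* [20], which asks that the solution locally minimize $F+\mu(f-V)$ under the remaining constraints for some $\mu\ge0$, or a form of quasinormality [3].

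Let $(\bar x,\bar y)$ be a local solution of (BP), and let $V$ be finite near $\bar x$. We call $W$ an *admissible minorant* if $W\le V$ near $\bar x$, $W(\bar x)=V(\bar x)$, and $W(\bar x)-W$ is admissible at $\bar x$ as an inequality constraint. There are two common choices.

- If $V$ is convex, any subgradient at $\bar x$ gives an affine $W$.
- One can take $W=V$ if $V$ is continuous near $\bar x$ and differentiable at $\bar x$, or if $-V$ is Lipschitz near $\bar x$ and M-P regular there.

Consider the system
$$f(x,y)-W(x)\le0,\quad g(x,y)\le0,\quad h(x,y)=0,\quad G(x,y)\le0,\quad H(x,y)=0.\tag{5}$$

**THEOREM 5.1.** *Let $(\bar x,\bar y)$ be a local solution of* (BP), *and let $W$ be an admissible minorant. Let $F$ be Fréchet differentiable at $(\bar x,\bar y)$ or Lipschitz near it. Let $f,g,h,G,H$ be continuous near this point and Fréchet differentiable at it. Suppose that the binding constraints of* (5) *satisfy the homotopy CQ, for instance because they satisfy the noncovering CQ. Then there are $\lambda\ge0$, $\alpha\ge0$, $\zeta\ge0$, $\beta$, and $\eta$ such that, at $(\bar x,\bar y)$,*
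$$0\in\partial^\diamond F+\lambda\big(Df+\partial^\diamond(-W)(\bar x)\times\{0\}\big)+Dg^T\alpha+Dh^T\beta+DG^T\zeta+DH^T\eta,$$
$$\langle\alpha,g\rangle=0,\qquad\langle\zeta,G\rangle=0.$$

*Proof.* Since $W\le V$, every solution of (5) near $(\bar x,\bar y)$ is feasible for (BP). Since $W(\bar x)=V(\bar x)$, the point $(\bar x,\bar y)$ solves (5). So it is a local minimizer of $F$ subject to (5). The binding constraints of (5) are admissible, and the M-P subdifferential of the first is $Df+\partial^\diamond(-W)(\bar x)\times\{0\}$. Apply Theorem 3.1. ∎

Theorem 5.1 can apply when partial calmness, the error bound, and quasinormality all fail. This happens even if the lower level problem is a linear program satisfying the Slater condition for each $x$.

*Example* 5.1. Let $x\in R$ and $y\in R^2$. Take $F=x^2-2y_2$, no upper level constraints, and the lower level problem
$$\min_y\ y_1\quad\text{s.t.}\quad y_1\ge x^2y_2,\quad y_1\ge-y_2,\quad y_1\ge y_2-x^2.$$
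Then $V\equiv0$ and $\mathcal S(x)=\{(0,0)\}$, so the origin solves (BP). With $W=V$, system (5) consists of $c_k\le0$, $k=0,1,2,3$, where
$$c_0=y_1,\qquad c_1=x^2y_2-y_1,\qquad c_2=-y_2-y_1,\qquad c_3=y_2-x^2-y_1.$$

The points $(x,y_1,y_2)=(t,t^4,t^2)$ satisfy the lower level constraints. At these points
$$F+\mu(f-V)=-t^2+\mu t^4,$$
which is negative for small $t\ne0$. So partial calmness fails. Their residual has norm $t^4$, while their distance to the feasible set is at least $t^2$. So there is no error bound.

At $(t,t^4/2,t^2)$ both $c_0$ and $c_1$ are positive, although $Dc_0(0)+Dc_1(0)=0$. So quasinormality fails, and it fails along sequences tangent to either direction of the feasible line.

The four gradients at the origin have zero $x$-component. Their $y$-components are
$$(1,0),\qquad(-1,0),\qquad(-1,-1),\qquad(-1,1).$$
Hence $N=\{0\}\times R^2$. Take $\xi=(0,0,-1)$. A subfamily of the gradients whose cone contains $\xi$ must include $Dc_0(0)$ and $Dc_2(0)$. If $c_0>0$ and $c_2>0$, then $y_2<-y_1<0$, and so $c_1<0$ and $c_3<0$. The violated constraints are then exactly $c_0$ and $c_2$, whose gradients are linearly independent.

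By Proposition 3.3(ii) the noncovering CQ holds. Theorem 5.1 therefore applies to $F$, and to every other differentiable or Lipschitz upper level objective that has a constrained local minimum at the origin.
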